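\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A Short Coherence Analysis of Iterative Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard and soft thresholding are inexpensive methods for recovering a $k$-sparse vector from measurements $y=\Phi x$. Maleki proved that, when $\Phi$ has small coherence, both find the support within an explicit number of steps and then converge exponentially. For hard thresholding, the existing proofs of this step count follow the coefficients into the active set one at a time, using two nested inductions. We give a short proof that replaces these inductions by one scalar recursion and one geometric series. It also gives more: under Maleki's hypothesis, the term of the step count that is linear in $k$ can be replaced by an absolute constant.
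\end{abstract}

\section{Introduction}
Many problems in signal processing and statistics ask for a sparse solution of a linear system with fewer equations than unknowns. The standard approaches are $\ell_1$ minimization, greedy methods such as orthogonal matching pursuit (OMP), and iterative hard or soft thresholding (IHT, IST). The last two are attractive for large systems, since a step costs little more than two matrix-vector products. This paper is about their recovery guarantees.

We begin with notation. The matrix $\Phi\in\mathbb{R}^{n\times N}$, $n<N$, has columns $\phi_1,\ldots,\phi_N$ of unit $\ell_2$ norm. Its coherence is
\[
\mu=\max_{i\neq j}|\langle\phi_i,\phi_j\rangle|>0 .
\]
We are given $y=\Phi x_o$, where $x_o$ has $k$ nonzero entries and $1\le k<N$. We order the coordinates so that $|x_o(1)|\ge\cdots\ge|x_o(k)|>0$, and write
\[
S=\{1,\ldots,k\},\qquad R=|x_o(1)|/|x_o(k)|
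\]
for the support and the dynamic range of $x_o$.

It is known that $\ell_1$ minimization \cite{DoEl03} and OMP \cite{Tr04} recover $x_o$ when $(2k-1)\mu<1$. The two main theorems of Maleki \cite{Ma09} give the following guarantee for thresholding. The algorithms are defined in the next section, and $\ell_1,\ldots,\ell_k$ are nonnegative numbers.

\begin{thm}[Maleki]\label{maleki}
Consider either
\begin{itemize}
\item[(a)] IHT, with $k\mu<\frac{1}{3.1}$ and $\frac{|x_o(i)|}{|x_o(i+1)|}<3^{\ell_i-4}$ for $1\le i<k$, or
\item[(b)] IST, with $k\mu<\frac{1}{4.1}$ and $\frac{|x_o(i)|}{|x_o(i+1)|}<2^{\ell_i-5}$ for $1\le i<k$.
\end{itemize}
Then the active set equals $S$ after at most $\sum_{i=1}^k\ell_i+k$ steps, it equals $S$ at all later steps, and the error tends to zero exponentially.
\end{thm}

Our aim is a simpler proof of this theorem. Part (b) follows quickly from a contraction estimate of Wang et al.\ \cite{Wa15}. The difficulty is the step count in part (a). It calls for an error reduction by a factor of $3$ per step, whereas their estimate guarantees a factor of only $31/30$. We show that the whole loss is due to coefficients of $x_o$ that the threshold misses, and that the loss due to any one coefficient is summable over the entire run.

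Section \ref{sec:alg} describes the algorithms, states two theorems, and deduces Theorem \ref{maleki} from them. Sections \ref{sec:iht} and \ref{sec:ist} prove the two theorems without using any outside result. Section \ref{sec:disc} compares the argument with earlier ones, and Section \ref{sec:concl} concludes.

\section{Iterative Thresholding Algorithms}\label{sec:alg}

\subsection{The Iteration}
The hard and soft threshold functions are
\[
\eta^H_\lambda(u)=u\mathbf{1}_{\{|u|>\lambda\}},\qquad
\eta^S_\lambda(u)={\rm sgn}(u)(|u|-\lambda)_+ ,
\]
and they act on vectors entry by entry. Starting from $x^0=0$, both algorithms compute
\[
z^t=x^t+\Phi^T(y-\Phi x^t),\qquad x^{t+1}=\eta_{\lambda_t}(z^t),
\]
with $\eta=\eta^H$ for IHT and $\eta=\eta^S$ for IST. The active set $I^t$ is the support of $x^t$.

\subsection{Thresholding Policy}
As in \cite{Ma09,BlDa09}, the threshold $\lambda_t$ is the $(k+1)^{\rm th}$ largest of the magnitudes $|z^t(j)|$. Thus, for both algorithms and even in the presence of ties,
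\[
I^{t+1}=\{j:|z^t(j)|>\lambda_t\},\qquad |I^{t+1}|\le k .
\]

\subsection{Main Results}

\begin{thm}\label{hard}
Let $k\mu\le\frac13$ and $c=3(k-1)$. Then IHT satisfies
\[
\|x^t-x_o\|_1\le 3^{c}(k\mu)^t\|x_o\|_1\qquad(t\ge0),
\]
and $I^t=S$ for every $t\ge 1+c+\log_3R$. If $k\mu<\frac1{3.1}$, both conclusions also hold with $c=62$.
\end{thm}

\begin{thm}\label{soft}
Let $k\mu\le\frac14$. Then IST satisfies
\[
\|x^t-x_o\|_1\le(2k\mu)^t\|x_o\|_1\qquad(t\ge0),
\]
and $I^t=S$ for every $t\ge1+\log_2R$.
\end{thm}

The error bound in Theorem \ref{soft} is due to Wang et al.\ \cite[Theorem 3]{Wa15}. We prove it here to keep the paper self-contained.

These results contain Theorem \ref{maleki}. Put $L=\sum_{i<k}\ell_i$ and multiply the hypotheses on the ratios. This gives $\log_3R\le L-4(k-1)$ in case (a) and $\log_2R\le L-5(k-1)$ in case (b). Our step counts, with $c=3(k-1)$, are therefore at most $L$ when $k\ge2$, and they equal $1$ when $k=1$. Even after rounding up they are at most $L+k$.

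\section{Proof of Convergence for the IHT Algorithm}\label{sec:iht}
Define the scaled error and the set of missed coefficients by
\[
\epsilon_t=\mu\|x^t-x_o\|_1,\qquad M_t=S\setminus I^{t+1}.
\]
Note that $\epsilon_0\le k\mu|x_o(1)|$. The first lemma holds for both algorithms.

\begin{lem}\label{basic}
We have $\|z^t-x_o\|_\infty\le\epsilon_t$, $\lambda_t\le\epsilon_t$, and
\begin{equation}\label{missed}
|x_o(j)|\le2\epsilon_t\qquad\text{for all } j\in M_t .
\end{equation}
In particular, $I^{t+1}=S$ whenever $2\epsilon_t<|x_o(k)|$.
\end{lem}
\begin{IEEEproof}
The first bound holds because
\[
z^t-x_o=(I-\Phi^T\Phi)(x^t-x_o)
\]
and every entry of $I-\Phi^T\Phi$ has magnitude at most $\mu$. Hence only the $k$ entries of $z^t$ indexed by $S$ can exceed $\epsilon_t$ in magnitude, so $\lambda_t\le\epsilon_t$. For $j\in M_t$ we get $|x_o(j)|\le|z^t(j)|+\epsilon_t\le\lambda_t+\epsilon_t\le2\epsilon_t$. Finally, if $2\epsilon_t<|x_o(k)|$ then $M_t$ is empty, and $|I^{t+1}|\le k$ forces $I^{t+1}=S$.
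\end{IEEEproof}

For the rest of this section let $k\mu\le\frac13$, and put $\rho=(3k-2)\mu<1$.

\begin{lem}\label{step}
For IHT and every $t$, we have $1\notin M_t$ and
\begin{equation}\label{rec}
\epsilon_{t+1}\le k\mu\,\epsilon_t+\mu\sum_{j\in M_t}|x_o(j)|\le\rho\,\epsilon_t .
\end{equation}
\end{lem}
\begin{IEEEproof}
On its at most $k$ active coordinates, $x^{t+1}$ agrees with $z^t$, so each of them has error at most $\epsilon_t$. The only other errors are the missed coefficients. This is the first inequality. By \eqref{missed}, the middle expression is at most $(k+2|M_t|)\mu\epsilon_t\le\epsilon_t$. So the errors never increase, and $2\epsilon_t\le2\epsilon_0<|x_o(1)|$. Thus $1\notin M_t$ and $|M_t|\le k-1$, which gives the second inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{hard}]
Fix $t$. We first bound $\epsilon_t$, and may assume $\epsilon_t>0$, so that all earlier errors are positive too. By \eqref{rec} and $1+u\le\exp(u)$, for $s<t$,
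\[
\epsilon_{s+1}\le k\mu\,\epsilon_s
\exp\Big(\frac1k\sum_{j\in M_s}\frac{|x_o(j)|}{\epsilon_s}\Big).
\]
Multiply these inequalities and collect the terms belonging to each coefficient:
\begin{equation}\label{prod}
\epsilon_t\le(k\mu)^t\epsilon_0
\exp\Big(\frac1k\sum_{j=2}^k\ \sum_{s<t:\,j\in M_s}\frac{|x_o(j)|}{\epsilon_s}\Big).
\end{equation}
In a nonempty inner sum, the last term is at most $2$ by \eqref{missed}, and every other term is at most $\rho$ times the next one by \eqref{rec}. Each inner sum is therefore at most $2/(1-\rho)$, and the exponent in \eqref{prod} is at most
\[
\frac{2(k-1)}{k(1-\rho)} .
\]
This is at most $3(k-1)$, since $k\rho\le k-\frac23$. If $k\mu<\frac1{3.1}$ it is also at most $62$, since then $\rho<\frac{30}{31}$. For either value of $c$ we obtain $\epsilon_t\le3^c(k\mu)^t\epsilon_0$, which is the error bound.

For every $t\ge c+\log_3R$ it follows that
\[
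2\epsilon_t\le\tfrac23\,3^{c-t}|x_o(1)|<|x_o(k)| ,
\]
and Lemma \ref{basic} gives $I^{t+1}=S$.
\end{IEEEproof}

From that step on the sum in \eqref{rec} is empty, so $\epsilon_{t+1}\le k\mu\,\epsilon_t$. This is the same final rate as in \cite{Ma09}.

\section{Proof of Convergence for the IST Algorithm}\label{sec:ist}
Soft thresholding is easier, because what the shrinkage may cost on the support is regained off the support.

\begin{IEEEproof}[Proof of Theorem \ref{soft}]
We use Lemma \ref{basic}. Thresholding moves an entry by at most $\lambda_t$, so each of the $k$ entries of $x^{t+1}$ on $S$ has error at most $\epsilon_t+\lambda_t$. Off $S$ there are at most $k$ nonzero entries, each of magnitude $|z^t(j)|-\lambda_t\le\epsilon_t-\lambda_t$. Since $\epsilon_t-\lambda_t\ge0$,
\[
\epsilon_{t+1}\le k\mu(\epsilon_t+\lambda_t)+k\mu(\epsilon_t-\lambda_t)=2k\mu\,\epsilon_t .
\]
This proves the error bound. For every $t\ge\log_2R$ it gives $2\epsilon_t\le2^{-t-1}|x_o(1)|<|x_o(k)|$, and so $I^{t+1}=S$.
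\end{IEEEproof}

\section{Discussion and Comparison with Other Work}\label{sec:disc}
The proof in \cite{Ma09} uses five lemmas for IHT and three more for IST. An inner induction on time shows that the largest $r$ coefficients stay active while an entrywise error bound improves. An outer induction on $r$ admits the next coefficient and restores the hypothesis of the inner one. The first step and the final phase are treated separately. Zeng, Lin and Xu \cite{Ze14} extended this scheme to a class of threshold functions and relaxed the conditions to $k\mu<\frac13$ for IHT and $k\mu<\frac14$ for IST. Their proof has the same two inductions. Their count for IHT contains a term linear in $k$, which diverges as $k\mu\to\frac13$. The elementary estimates in Lemma \ref{basic} appear in some form in both papers.

The closest work to ours is that of Wang, Zeng, Peng, Chang and Xu \cite{Wa15}, which also allows noise and other step sizes. The use of the $\ell_1$ error is theirs, and their Theorem 3 gives the rates $3k\mu$ for IHT and $2k\mu$ for IST. We therefore claim no novelty for Section \ref{sec:ist}, and the bound $\epsilon_{t+1}\le\rho\epsilon_t$ is a minor refinement of theirs. That bound alone does not prove Theorem \ref{maleki}(a). For $k\mu$ near $\frac1{3.1}$, the rate $3k\mu$ leads to about $33\log_3R$ steps, whereas the theorem asserts $\log_3R+O(k)$.

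The step we add is \eqref{prod}. Multiplying one-step bounds is the familiar discrete Gronwall device. Its use here is that, once the terms are grouped by coefficient, the slow rate $\rho$ makes their sum converge, and this yields the fast rate $k\mu$. There is no need to know when a coefficient enters the active set, in what order the coefficients enter, or whether they leave again. The individual ratios $|x_o(i)|/|x_o(i+1)|$ play no role. We have not seen this argument, or the count $\log_3R+O(1)$, in earlier work on these algorithms.

For a direct comparison, the stages of \cite{Ma09} can also be run on the scalar recursion \eqref{rec}, where they shrink to a few lines. Assume the hypotheses of Theorem \ref{maleki}(a), with integer $\ell_i$, and suppose $2\epsilon_m<|x_o(i)|$ for some $i<k$. For $t\ge m$, \eqref{missed} and \eqref{rec} give $\epsilon_{t+1}\le(\epsilon_t+|x_o(i+1)|)/3.1$. Hence
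\[
2\epsilon_{m+\ell_i}\le3^{-\ell_i}|x_o(i)|+\tfrac{2}{2.1}|x_o(i+1)|<|x_o(i+1)| ,
\]
because $\frac1{81}+\frac{20}{21}<1$. Induction from $m=0$, $i=1$ proves the count in part (a) a second time. This route pays a fixed number of steps for every coefficient. In \eqref{prod} each coefficient has weight $1/k$, which is why the dependence on $k$ disappears there.

Other short convergence proofs address different statements. Blumensath and Davies \cite{BlDa09} assume a restricted isometry property, whose standard translation into coherence requires a much smaller value of $k\mu$. Jiao, Jin and Lu \cite{Ji17} work with coherence, but their thresholds follow a prescribed geometric sequence, so their algorithms are not the ones in Theorem \ref{maleki}.

\section{Conclusion}\label{sec:concl}
We proved both of Maleki's coherence theorems, including their step counts, by following a single scalar error. For IHT with $k\mu<\frac1{3.1}$, the same proof shows that the active set is correct at every step
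\[
t\ge\log_3R+\min\{3k-2,\,63\}.
\]

\end{document}
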